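# Uniform Observability for Random-Feature Kalman Filtering with Localized Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The final state of the heat equation is controlled by observations on any set of positive measure. We ask whether the mass-whitened random Fourier feature model used for Kalman filtering keeps this property, with constants independent of its effective rank $r$. On the cube and on analytic domains in $\mathbb R^d$, we prove that it does. With high probability, the Lebeau–Robbiano spectral inequality holds on the whole Galerkin spectrum, however many raw features were drawn. For the implicit-Euler filter with random sensors in such a set, we find two thresholds. If the total number $K$ of observations is at least $(1+\epsilon)r$ and there are at least $Cr^{1/d}/\log r$ time steps, the final posterior trace is $O(\sigma^2/K)$, uniformly over Gaussian priors. Here $\sigma^2$ is the noise variance. If $K<r$, the supremum over priors is infinite. If some ball is unobserved and there are fewer than $cr^{1/d}/\log r$ steps, it is at least $\exp(cr^{1/d})\,\sigma^2/K$. The results also cover polynomial Galerkin spaces, and give uniform exact null controllability in every dimension without frequency filtering.

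## 1. Introduction

Sensors often occupy a small part of the domain on which a field is to be estimated. For the heat equation this is no obstacle in principle. The final state is bounded by observations on any set of positive measure [2, 10], so it can be estimated without knowledge of the initial state [18]. A filter, however, runs on a finite-dimensional model, and that model decides what the posterior learns about the unobserved region.

Li, Linghu and Wang [11] build such a model from $M$ frozen random features. They retain the leading $r$ eigendirections of the mass matrix and apply the Kalman recursion to the implicit-Euler Galerkin system. Their bound on the posterior trace has order $r\sigma^2/N_o$ and holds for every Gaussian prior. It needs $N_o\gtrsim L_\star\log r$ sensors at each time, uniformly distributed over the whole domain, where $L_\star\ge r$ is a leverage bound. They remark that information can also accumulate over time, but leave the required Gramian bound as a hypothesis.

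For localized sensors, such a bound does not follow from convergence of the scheme. The five-point Laplacian on a square has an eigenvector supported on the diagonal, which is invisible elsewhere. This example is due to Kavian; see [22], which also reviews positive results in one dimension. Multidimensional results therefore restrict the frequencies or allow a remainder involving the unknown initial state [4, 12]. Neither type bounds the posterior uniformly over priors. Implicit Euler alone already calls for frequency filtering [21], and Legendre–Galerkin schemes for waves must be modified to be uniformly observable [8]. We ask whether the random-feature model is exactly and uniformly observable from a small region, and how many observations and time steps the filter needs before the data override every prior.

This paper answers that question in three steps. Put $m=r^{1/d}$. First, we show that the retained random Fourier space lies, up to small errors, between polynomial spaces of degrees $m/12$ and $Cm$ (Theorem 3.9). Second, every space with this property satisfies the Lebeau–Robbiano inequality on its whole discrete spectrum (Theorem 3.5). Third, we identify the two thresholds stated in the abstract (Theorem 3.6). The observation threshold is sharp in its leading constant, and the time-step threshold is sharp in order. One new sensor location per step is allowed.

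Several ingredients have precedents. Taylor expansion links spans of exponentials to polynomial spaces in [3]. Ming and Yu [13] prove spectral approximation by random Fourier features and superexponential upper bounds on singular values. We also need a matching lower bound, and approximation after the mass cutoff. The iteration in time adapts the method of Lebeau and Robbiano [10]. The sampling lemma combines a small-ball hypothesis, as in [9], with a sample-compression count [7]. Parametric rates at positive times are known for fixed smooth priors and sampling over the whole domain [16]. Table 1 lists the closest results.

| Prior work | Result | Present distinction |
|---|---|---|
| Random-feature filter [11] | Trace $r\sigma^2/N_o$, global sensors, full rank at each step | Trace $\sigma^2/K$, local sensors, $(1+\epsilon)r$ observations in total |
| Discrete spectral method [4] | Uses a spectral inequality on part of the spectrum | Whole spectrum, measurable sets |
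| Discrete Carleman estimates [12] | Mesh-based schemes, remainder $\exp(-c\min\{h^{-4/5},\Delta t^{-2/5}\})$ | Feature and polynomial schemes, no remainder, sharp step condition |
| Random feature approximation [13] | Upper bounds on singular values | Two-sided bounds for the mass matrix |
| Turán–Nazarov inequality [5, 15] | Constant $e^{CM}$ for arbitrary real frequencies | Constant $e^{CM^{1/d}}$ for random frequencies |

*Table 1. Relation to earlier work.*

Section 2 defines the model. Section 3 proves the spectral inequality and the thresholds under a polynomial certificate, and then verifies the certificate for random features. Section 4 discusses the scope of the results.

## 2. The Filtering Framework

This section fixes the trial space and expresses the worst posterior over all priors through an observability Gramian.

### 2.1. Domains and trial spaces

The domain $\Omega\subset\mathbb R^d$ and the boundary factor $b$ are of one of two types.

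- **Cube.** $\Omega=(0,1)^d$ and $b(x)=\prod_i x_i(1-x_i)$, as in [11].
- **Analytic domain.** $\Omega$ is bounded and connected, with real-analytic boundary. The function $b$ is real analytic near $\overline\Omega$ and positive in $\Omega$, with $b=0$ and $\nabla b\ne0$ on $\partial\Omega$.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\|\cdot\|_\infty$ for the supremum over $\Omega$. The features are
$$
\varphi_j=b\,g_j,\qquad g_j(x)=\sqrt2\cos(\omega_j\cdot x+\beta_j),\qquad 1\le j\le M .
$$
All parameters are independent. The phases $\beta_j$ are uniform on $(0,2\pi)$. The frequencies have a common law with bounded density and $\mathbb E e^{\gamma|\omega_j|^2}<\infty$ for some $\gamma>0$. Gaussian and uniform frequencies are included.

Let $\lambda_1\ge\dots\ge\lambda_M$ be the eigenvalues of the mass matrix $\mathbb M_{ij}=(\varphi_i,\varphi_j)$. The space $V_r$ consists of the functions $\sum a_j\varphi_j$ with $a$ in the span of the first $r$ eigenvectors. Every mass cutoff in [11] produces one of these spaces. Mass whitening selects an $L^2$-orthonormal basis, so we identify whitened coefficient vectors with functions.

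### 2.2. Dynamics and observations

Let $A=-\Delta$ with Dirichlet conditions. A constant diffusivity is absorbed into the final time $T$. Let $\Pi_\Lambda$ be the spectral projector of $A$ for $[0,\Lambda]$.

For a space $V\subset H_0^1(\Omega)$ of dimension $r$, define $A_V$ on $V$ by $(A_Vv,w)=(\nabla v,\nabla w)$. Denote its orthonormal eigenpairs by $(\mu_k,e_k)$, in increasing order, and put $W_\Lambda=\operatorname{span}\{e_k:\mu_k\le\Lambda\}$. The min–max principle and Weyl's law give
$$
\mu_k\ge ck^{2/d},\qquad \dim W_\Lambda\le C\Lambda^{d/2}. \tag{2.1}
$$

Let $N\ge1$, $\Delta t=T/N$ and $F=(I+\Delta t\,A_V)^{-1}$. The state-space model is
$$
u_{n+1}=Fu_n,\qquad y_{n,i}=u_n(X_{n,i})+\xi_{n,i},\qquad 0\le n\le N,\quad 1\le i\le N_o .
$$
The noises $\xi_{n,i}$ are independent $\mathcal N(0,\sigma^2)$ variables, and $K=(N+1)N_o$ is the total number of observations.

We call the sensors *$\rho$-admissible* if, given $V$, the points $X_{n,i}\in\Omega$ are independent and each has a density bounded by $\rho$. Uniform sampling on any measurable set of volume at least $1/\rho$ qualifies. The set may move with $n$.

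### 2.3. Posterior covariance for an arbitrary prior

Define the Gramian $G$ on $V$ by
$$
(Gw,w)=\sum_{n,i}|(F^nw)(X_{n,i})|^2 .
$$
For a Gaussian prior with covariance $P_0\succ0$, the final Kalman analysis covariance is $P_N^a=F^N(P_0^{-1}+\sigma^{-2}G)^{-1}F^N$. It increases with $P_0$. Hence
$$
\mathcal R:=\sup_{P_0\succ0}\operatorname{tr}P_N^a
=\sigma^2\operatorname{tr}(F^NG^{-1}F^N)
\ge\sigma^2\sup_{w\ne0}\frac{\|F^Nw\|^2}{(Gw,w)}, \tag{2.2}
$$
with $\mathcal R=\infty$ when $G$ is singular.

## 3. Uniform Observability and Posterior Contraction

The argument uses two descriptions of the trial space. Below the eigenvalue $cm^2$, Galerkin modes are exponentially close to sums of true modes and inherit their unique continuation. Above it, the Remez constant $e^{Cm}$ of the entire space is already of size $e^{C'\sqrt\Lambda}$. The two ranges meet, so no mode has to be discarded.

In Sections 3.1–3.3, constants may depend on $\Omega,b,T$, the certificate constant $C_0$ below, and the parameters fixed in each statement. They do not depend on $V,r,N,N_o$ or $\sigma$. "Large $r$" means that $r$ exceeds a constant of this kind.

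### 3.1. Polynomial and sampling certificates

#### 3.1.1. Polynomial structure

Fix a closed ball $\mathcal B=\{|z|\le R\}\subset\mathbb C^d$ containing the unit polydisc and the unit neighborhood of $\overline\Omega$. For $U\subset\mathbb C^d$, write $\|f\|_U=\sup_U|f|$. Let $\mathcal P_k$ be the real polynomials of total degree at most $k$. Its dimension $D_k$ satisfies $(k/d)^d\le D_k\le(k+1)^d$.

For $p\in\mathcal P_k$ and $k\ge1$, we have
$$
\begin{aligned}
&\|\nabla p\|_\infty\le Ck^2\|p\|_\infty,&&\|p\|_\infty\le Ck^{3d}\|bp\|,\\
&\|p\|_{\mathcal B}\le C^k\|p\|_\infty,&&|\partial^\alpha p(0)|\le\alpha!\,\|p\|_{\mathcal B}.
\end{aligned} \tag{3.1}
$$
The third inequality also holds with $[-1,1]^d$ in place of $\Omega$. Appendix A recalls these classical bounds.

**Assumption 3.1 (Polynomial certificate).** The space $V\subset H_0^1(\Omega)$ has dimension $r$. With $m=r^{1/d}$, the following hold.

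(a) Every real polynomial $p$ of degree at most $m/12$ satisfies $\operatorname{dist}_{H^1}(bp,V)\le e^{-m}\|p\|_\infty$.

(b) Every $v\in V$ equals $bf$ with $f$ entire, and $\|f-p\|_{\mathcal B}\le\|v\|$ for some real polynomial $p$ of degree at most $C_0m$.

In (b) we have $\|bp\|\le C\|v\|$. Applying (3.1) to $p$ and Cauchy's estimate to $f-p$ gives, for $v\in V$,
$$
\|v\|_\infty\le Cm^{3d}\|v\|,\qquad
\|v\|_{W^{1,\infty}}\le Cm^{3d+2}\|v\|,\qquad
\|v/b\|_{\mathcal B}\le e^{Cm}\|v\|. \tag{3.2}
$$
We also use the Gagliardo–Nirenberg inequality
$$
\|w\|_\infty\le C\|w\|^{2/(d+2)}\|w\|_{W^{1,\infty}}^{d/(d+2)}. \tag{3.3}
$$

#### 3.1.2. Sampling

The next lemma is applied both to the sensors and to the random frequencies.

**Lemma 3.2 (Sampling near the dimension).** *Let $(W,\|\cdot\|_*)$ be a real normed space of dimension $D\le(1-2\kappa)n$, where $0<\kappa<1/2$. Let $\ell_1,\dots,\ell_n$ be independent random linear forms on $W$. Suppose that, for all $i$ and $w\ne0$,*
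$$
\mathbb P(\ell_i(w)=0)=0,\qquad \mathbb P(|\ell_i(w)|<\|w\|_*)\le8^{-1/\kappa}.
$$
*Then, with probability at least $1-2^{-n}$, we have $\sum_i\ell_i(w)^2\ge\kappa n\|w\|_*^2$ for all $w\in W$.*

*Proof.* Almost surely, any $D$ of the forms are linearly independent. Indeed, a new form almost surely does not vanish on a given nonzero vector in the common kernel of fewer than $D$ others.

If the conclusion fails, there are a unit vector $w$ and a set $I$ of more than $(1-\kappa)n$ indices with $|\ell_i(w)|<1$ for $i\in I$. The polytope $\{|\ell_i|\le1,\ i\in I\}$ is compact and contains a vector of norm greater than one. By convexity it has a vertex $w'$ with $\|w'\|_*>1$. This vertex solves $\ell_j(w')=\pm1$ for $j$ in some $J\subset I$ with $|J|=D$.

There are at most $4^n$ choices of $I$, $J$ and the signs. Fix one and condition on $(\ell_j)_{j\in J}$, which determines $w'$. At least $\kappa n$ independent conditions $|\ell_i(w')|\le1<\|w'\|_*$ remain. Together they have probability at most $8^{-n}$. A union bound finishes the proof. ∎

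### 3.2. The spectral inequality on the whole Galerkin spectrum

We first collect the analytic inputs. They follow from known results, as shown in Appendix A.

**Lemma 3.3 (Analytic inputs).** *There is a complex neighborhood $U\subset\mathcal B$ of $\overline\Omega$, on which $b$ is holomorphic and bounded, with the following properties.*

*(i) If $\Lambda\ge1$ and $u\in\operatorname{Ran}\Pi_\Lambda$, then $u/b$ extends holomorphically to $U$, and*
$$
\|u/b\|_U\le e^{C\sqrt\Lambda}\|u\|,\qquad \|u\|_\infty\le C\Lambda^{d/4}\|u\| .
$$

*(ii) If $f$ is bounded and holomorphic on $U$ and real on $\Omega$, then for each $k$ some $p\in\mathcal P_k$ satisfies $\|f-p\|_{W^{1,\infty}(\Omega)}\le Ce^{-ck}\|f\|_U$.*

*(iii) If moreover $\|f\|_U\le e^L\|f\|$ with $L\ge1$, then $\|f\|\le e^{C_\theta L}\|f\|_{L^2(E)}$ for every measurable $E\subset\Omega$ with $|E|\ge\theta>0$.*

**Lemma 3.4 (Galerkin modes).** *Under Assumption 3.1 there is $c_1>0$ such that, for large $r$,*
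$$
\operatorname{dist}_{H^1}(u,V)\le e^{-c_1m}\|u\|\qquad\text{for }u\in\operatorname{Ran}\Pi_{(c_1m)^2}, \tag{3.4}
$$
$$
\|v-\Pi_{2\Lambda}v\|\le e^{-c_1m/3}\|v\|\qquad\text{for }v\in W_\Lambda,\quad 1\le\Lambda\le(c_1m)^2/2, \tag{3.5}
$$
$$
\|e_k\|_\infty\le C\mu_k^{2d}\qquad\text{for }1\le k\le r. \tag{3.6}
$$

*Proof.* For $u\in\operatorname{Ran}\Pi_\Lambda$, approximate $u/b$ by a polynomial of degree $\lfloor m/12\rfloor$ using Lemma 3.3(i)–(ii). Assumption 3.1(a) then gives $\operatorname{dist}_{H^1}(u,V)\le Ce^{C\sqrt\Lambda-cm}\|u\|$. This proves (3.4) for small $c_1$.

Let $\mu_k\le\Lambda$, with $\Lambda$ as in (3.5). Put $u=\Pi_{2\Lambda}e_k$, $w=e_k-u$, and
$$
a_k(f,g)=(\nabla f,\nabla g)-\mu_k(f,g).
$$
Then $a_k(u,w)=0$, and $a_k(e_k,\cdot)$ vanishes on $V$. For every $v'\in V$,
$$
\Lambda\|w\|^2\le a_k(w,w)=a_k(e_k,w)=a_k(e_k,v'-u)\le2\Lambda\|v'-u\|_{H^1}.
$$
Thus $\|w\|^2\le2e^{-c_1m}$. Expanding $v$ in the $e_k$ bounds the left side of (3.5) by $(2re^{-c_1m})^{1/2}\|v\|$, which proves (3.5).

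For (3.6), take $\Lambda=\max\{1,\mu_k\}\le C\mu_k$. Suppose first that $\sqrt\Lambda\le c_2m$, with $c_2$ small. By (3.2) and Lemma 3.3(i),
$$
\|w\|_{W^{1,\infty}}\le Cm^{3d+2}+Ce^{Cc_2m}.
$$
Then (3.3) gives $\|w\|_\infty\le1$, so $\|e_k\|_\infty\le1+C\Lambda^{d/4}$. If $\sqrt\Lambda>c_2m$, then (3.2) gives $\|e_k\|_\infty\le Cm^{3d}\le C\Lambda^{3d/2}$. ∎

**Theorem 3.5 (Whole-spectrum inequality).** *Fix $\theta>0$ and let Assumption 3.1 hold with $r$ large. For every measurable $E\subset\Omega$ with $|E|\ge\theta$ and every $\Lambda\ge1$,*
$$
\|v\|\le\exp\bigl(C\min\{\sqrt\Lambda,m\}\bigr)\,\|v\|_{L^2(E)},\qquad v\in W_\Lambda . \tag{3.7}
$$

*Proof.* By (3.2) and Lemma 3.3(iii), $\|v\|\le e^{Cm}\|v\|_{L^2(E)}$ on all of $V$. For any fixed $c>0$, this proves (3.7) when $\sqrt\Lambda\ge cm$.

For $\sqrt\Lambda<cm$, apply Lemma 3.3(i) and (iii) to $\Pi_{2\Lambda}v$. By (3.5),
$$
\|v\|\le e^{C\sqrt\Lambda}\|v\|_{L^2(E)}+\bigl(1+e^{C\sqrt\Lambda}\bigr)e^{-c_1m/3}\|v\| .
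$$
The last term is at most $\|v\|/2$ if $c$ is small and $r$ is large. ∎

Because (3.7) is uniform in $E$, it applies to sublevel sets of $v$. If $\{|v|<t\|v\|\}$ has measure at least $\theta$, then $t|\Omega|^{1/2}\ge\exp(-C\min\{\sqrt\Lambda,m\})$. Fix $\eta>0$ and take $\theta=\eta/\rho$. Every $\rho$-admissible sensor $X$ then satisfies
$$
\mathbb P\Bigl(|v(X)|<e^{-C_\eta\min\{\sqrt\Lambda,m\}}\|v\|\Bigr)\le\eta,\qquad 0\ne v\in W_\Lambda . \tag{3.8}
$$
Also $v(X)\ne0$ almost surely, since $v$ is analytic.

### 3.3. Main theorem

**Theorem 3.6 (Observation and time-step thresholds).** *Fix $\epsilon\in(0,1]$, $\rho>0$ and a ball $B$ with $\overline B\subset\Omega$. There are constants $C,C_*,c,c_*>0$ such that the following hold under Assumption 3.1, for large $r$.*

*(a) Suppose that the sensors are $\rho$-admissible and*
$$
K\ge(1+\epsilon)r,\qquad N\ge C_*\frac{m}{\log m}.
$$
*Then, with probability at least $1-e^{-\sqrt K}$ over the sensors,*
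$$
\|F^Nw\|^2\le\frac CK\,(Gw,w)\quad\text{for all }w\in V,
\qquad
\mathcal R\le\frac{C\sigma^2}{K}. \tag{3.9}
$$

*(b) For any sensor locations, $\mathcal R\ge c\sigma^2/K$. If $K<r$, then $\mathcal R=\infty$.*

*(c) If $N\le c_*m/\log m$, then for any $N_o$ and any sensor locations outside $B$,*
$$
\mathcal R\ge e^{cm}\,\frac{\sigma^2}{K}.
$$

*Proof of (a).* For $w\in V$, write $u_n=F^nw$ and $\Gamma=(K^{-1}(Gw,w))^{1/2}$. None of the events below depends on $w$. We use most of the observations to obtain a crude bound, and the rest to improve it.

*Step 1: a crude bound.* Put $n_0=\lceil(1-\epsilon/4)N\rceil$. The number $K'$ of observations up to time $n_0$ is at least $(1-\epsilon/4)K$. Thus
$$
r\le(1-\epsilon/2)K\le(1-\epsilon/4)K' .
$$
Apply Lemma 3.2 to these observations, with $\kappa=\epsilon/8$ and $\|w\|_*=e^{-Cm}\|F^{n_0}w\|$. Its hypotheses follow from (3.8), since $\|F^nw\|\ge\|F^{n_0}w\|$ for $n\le n_0$. Outside an event of probability $2^{-K'}$, we obtain
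$$
\|u_{n_0}\|\le e^{C_1m}\,\Gamma \tag{3.10}
$$
for some $C_1\ge1$. Set $C_*=384C_1/\epsilon$.

*Step 2: the time blocks.* We fix a large constant $L_*$ and afterwards take $r$ large. Put $L_j=m^{(4/5)^j}$, and let $J$ be the first index with $L_J<L_*$. For $0\le j<J$, define $\Lambda_j=L_j^{3/2}$ and $n_{j+1}=n_j+2h_j$, where
$$
h_0=\lceil\epsilon N/32\rceil,\qquad h_j=\lceil NL_j^{-1/8}\rceil\quad(j\ge1).
$$
For large $r$, every $j<J$ satisfies $h_j\ge NL_j^{-1/8}\ge5d$. For large $L_*$,
$$
\sum_{j<J}L_j^{-1/8}\le\sum_{i\ge0}L_*^{-(5/4)^i/8}\le\frac\epsilon{64}.
$$
Consequently $n_J\le(1-\epsilon/8)N+3\le(1-\epsilon/16)N$.

We claim that
$$
(1+\Delta t\,\Lambda_j)^{-h_j}\le e^{-4C_1L_j}. \tag{3.11}
$$
The function $x\mapsto x\log(1+s/x)$ is increasing for each $s>0$. For $j=0$, we may therefore replace $N$ by $C_*m/\log m\le m$. This gives
$$
h_0\log(1+\Delta t\,\Lambda_0)\ge\frac\epsilon{32}\,\frac{C_*m}{\log m}\,\log(T\sqrt m)\ge4C_1m .
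$$
For $j\ge1$ we have $N\ge m^{24/25}\ge L_j^{6/5}$, and hence
$$
h_j\log(1+\Delta t\,\Lambda_j)\ge L_j^{43/40}\log(1+TL_j^{3/10})\ge4C_1L_j .
$$
This proves (3.11).

For $h\ge5d$, Bernoulli's inequality gives $(1+x)^h\ge(hx/5d)^{5d}$. Since $\sum_k\mu_k^{-d}\le C$ by (2.1),
$$
\sum_k\mu_k^{4d}(1+\Delta t\,\mu_k)^{-h}\le C(h\Delta t)^{-5d}. \tag{3.12}
$$

*Step 3: improvement on each block.* We prove inductively that
$$
\|u_{n_j}\|\le e^{C_1L_j}\,\Gamma . \tag{3.13}
$$
The case $j=0$ is (3.10). Assume (3.13) for some $j<J$. Split $u_n=u_n^{\rm lo}+u_n^{\rm hi}$ orthogonally, with $u_n^{\rm lo}\in W_{\Lambda_j}$. For $n\ge n_j+h_j$, the Cauchy–Schwarz inequality, (3.6) and (3.11)–(3.13) give
$$
\|u_n^{\rm hi}\|_\infty
\le\|u_{n_j}\|\Bigl(\sum_{\mu_k>\Lambda_j}\|e_k\|_\infty^2(1+\Delta t\,\mu_k)^{-2h_j}\Bigr)^{1/2}
\le CL_j^{5d/16}e^{-C_1L_j}\,\Gamma\le\Gamma . \tag{3.14}
$$

The times $n_j+h_j<n\le n_{j+1}$ carry $K_j=h_jN_o$ observations, and
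$$
K_j\ge\tfrac12KL_j^{-1/8}\ge\tfrac12m^{d-1/8}\ge2\dim W_{\Lambda_j}.
$$
The last inequality holds because $\dim W_{\Lambda_j}\le Cm^{3d/4}$. Apply Lemma 3.2 on $W_{\Lambda_j}$, with $\kappa=1/4$ and $\|w\|_*=e^{-CL_j^{3/4}}\|F^{n_{j+1}}w\|$, again using (3.8). Outside an event of probability $2^{-K_j}$,
$$
\|u^{\rm lo}_{n_{j+1}}\|
\le2e^{CL_j^{3/4}}\Bigl(\frac1{K_j}\sum|u_n^{\rm lo}(X_{n,i})|^2\Bigr)^{1/2}
\le2e^{CL_j^{3/4}}\bigl(\sqrt2L_j^{1/16}+1\bigr)\Gamma .
$$
The sum runs over these $K_j$ observations. The second inequality uses $u_n^{\rm lo}=u_n-u_n^{\rm hi}$ and (3.14). Adding the high part gives $\|u_{n_{j+1}}\|\le e^{L_j^{4/5}}\Gamma$ for large $L_*$. Since $L_j^{4/5}=L_{j+1}$, the induction is complete.

*Step 4: conclusion.* At $j=J$ we have $\|F^{n_J}w\|^2\le CK^{-1}(Gw,w)$. This implies the first bound in (3.9), and also $F^{n_J}G^{-1}F^{n_J}\preceq CK^{-1}I$. Since $(N-n_J)\Delta t\ge\epsilon T/16$, (2.1) and (3.12) give
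$$
\mathcal R\le\frac{C\sigma^2}K\operatorname{tr}F^{2(N-n_J)}\le\frac{C\sigma^2}K .
$$
We used at most $K+1$ events. Each fails with probability at most $2^{-K^{7/8}/2}$, because $m\le K$. The total is at most $e^{-\sqrt K}$. ∎

*Proof of (b).* The rank of $G$ is at most $K$, which gives the second claim. Assumption 3.1(a) with $p=1$ gives $\mu_1\le C$. Take $w=e_1$ in (2.2). Then $\|F^Ne_1\|\ge e^{-T\mu_1}$, and $(Ge_1,e_1)\le CK$ by (3.6). ∎

*Proof of (c).* The operator $I+\Delta t\,A$ is local, so the implicit-Euler heat equation has trajectories supported in $B$. We show that the Galerkin model can follow one of them for $c_*m/\log m$ steps.

Convolve the indicator of a smaller concentric ball with $4\ell$ mollifiers of width $c/\ell$. This gives $\chi\in C_c^\infty(B)$ with $\|\chi\|\ge c$ and $|\partial^\alpha\chi|\le(C\ell)^{|\alpha|}$ for $|\alpha|\le4\ell$. In particular, for a constant $C_B$ independent of $\ell$,
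$$
\|A^j\chi\|\le(C_B\ell)^{2j},\qquad 1\le j\le2\ell .
$$
Choose $\ell=\lfloor c_1m/(eC_B)\rfloor$. Then $N\le\ell$ for large $r$. Put $\chi_k=(I+\Delta t\,A)^k\chi$ for $0\le k\le N$. Binomial expansion gives
$$
\|\chi_k\|_{W^{1,\infty}}\le m^{CN},\qquad \|A^\ell\chi_k\|\le(C_B\ell)^{2\ell}m^{CN}.
$$
With $\Lambda=(c_1m)^2$, it follows that
$$
\|(I-\Pi_\Lambda)\chi_k\|_{H^1}\le C\Lambda^{1/2-\ell}\|A^\ell\chi_k\|\le m^{CN}e^{-2\ell}.
$$
Together with (3.4), this shows
$$
\delta:=\max_{k\le N}\operatorname{dist}_{H^1}(\chi_k,V)\le m^{CN}e^{-cm}.
$$

Let $R_V$ and $Q_V$ be the Ritz and $L^2$ projections onto $V$. Each moves $\chi_k$ by at most $C\delta$ in $L^2$. Since $A_VR_V\chi_k=Q_VA\chi_k$,
$$
F^{-1}R_V\chi_k-R_V\chi_{k+1}=(R_V-Q_V)(\chi_k-\chi_{k+1}),
$$
and the right side has norm at most $C\delta$. By (3.2), $\|F^{-1}\|\le m^C$. Hence $v_k=F^{-k}R_V\chi$ satisfies
$$
\|v_k-\chi_k\|\le m^{CN}e^{-cm},\qquad \|v_k-\chi_k\|_{W^{1,\infty}}\le m^{CN},
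$$
where the second bound uses (3.2) again. If $c_*$ is small, (3.3) gives $\|v_k-\chi_k\|_\infty\le e^{-c'm}$ for all $k\le N$.

Take $w=v_N$, so that $F^nw=v_{N-n}$. Every $\chi_k$ vanishes at the sensors, so $(Gw,w)\le Ke^{-2c'm}$. On the other hand, $\|F^Nw\|=\|v_0\|\ge c$. Now apply (2.2). ∎

The function $v_0$ also shows that the exponent $m$ in (3.7) has the optimal order.

**Corollary 3.7 (Exact observability and null controllability).** *Fix a measurable $\mathcal O\subset\Omega$ of positive measure, and let Assumption 3.1 hold with $r$ large. For all $w\in V$ and $N\ge C_*m/\log m$,*
$$
\|F^Nw\|^2\le C\Delta t\sum_{n=0}^N\|F^nw\|_{L^2(\mathcal O)}^2,
\qquad
\|e^{-TA_V}w\|^2\le C\int_0^T\|e^{-tA_V}w\|_{L^2(\mathcal O)}^2\,dt .
$$
*For every $y_0\in V$, there is a control with $\|g\|_{L^2((0,T)\times\mathcal O)}\le C\|y_0\|$ such that the solution of $y'+A_Vy=Q_V(\mathbf 1_{\mathcal O}g)$, $y(0)=y_0$, satisfies $y(T)=0$.*

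*Proof.* Take uniform sensors on $\mathcal O$ in (3.9), fix $V$ and $N$, and let $N_o\to\infty$. The law of large numbers for $G/K$ gives the first inequality. Letting $N\to\infty$ gives the second. The last statement is its standard dual form. ∎

**Remark 3.8 (Data from the exact PDE).** Suppose that $y_{n,i}=u^\star(X_{n,i},n\Delta t)+\xi_{n,i}$ for a continuous field $u^\star$. Let $\widehat u_N$ be the posterior mean in the flat-prior limit. It equals $F^N\widehat w$, where $\widehat w$ is the least-squares initial state. Least squares projects the misfit of any trajectory $F^nw$ orthogonally in $\mathbb R^K$. On the event (3.9), this gives
$$
\mathbb E_\xi\|\widehat u_N-u^\star(\cdot,T)\|^2
\le C\inf_{w\in V}\max_{0\le n\le N}\|u^\star(\cdot,n\Delta t)-F^nw\|_\infty^2+\frac{C\sigma^2}K .
$$
Extrapolation from the sensor region to all of $\Omega$ thus amplifies model error by a factor independent of $r$.

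### 3.4. Feature-family specializations

The space $b\mathcal P_k$ and its tensor-product analogue satisfy Assumption 3.1 with zero errors and $C_0=d$. The preceding results therefore apply to the standard Legendre–Galerkin method on the cube. For random features the certificate requires a proof.

**Theorem 3.9 (Random Fourier certificate).** *There are $C_0$ and $r_0$, depending only on $\Omega$, $b$ and the frequency law, with the following property. If $r_0\le r\le M$, then with probability at least $1-r^{-2}$ the space $V_r$ satisfies Assumption 3.1, and*
$$
m^{-C_0m}\le(\lambda_r/M)^{1/2}\le m^{-m/5}.
$$

*Proof.* For $a\in\mathbb R^M$, put $f_a=M^{-1/2}\sum_ja_jg_j$ and $Sa=bf_a$. The singular values of $S:\mathbb R^M\to L^2(\Omega)$ are $s_j=(\lambda_j/M)^{1/2}$, and its first $r$ left singular vectors span $V_r$. Let $\mathcal T_k$ denote the Taylor polynomial of degree $k$ at the origin.

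*Step 1: Taylor remainders.* We have
$$
\|g_j-\mathcal T_kg_j\|_{\mathcal B}\le t_j:=\sqrt2\sum_{l>k}\frac{(R|\omega_j|)^l}{l!}.
$$
The moment bound $(\mathbb E|\omega_j|^{2l})^{1/2}\le(C\sqrt l)^l$ gives $(\mathbb Et_j^2)^{1/2}\le k^{-3k/8}$ for large $k$. By Markov's inequality, $M^{-1}\sum_jt_j^2\le k^{-k/2}$ except with probability $k^{-k/4}$. Likewise, $M^{-1}\sum_j\|g_j\|_{\mathcal B}^2\le r^4$ except with probability $Cr^{-4}$.

By the Cauchy–Schwarz inequality and a union bound, outside an event of probability $Cr^{-4}$,
$$
\|f_a\|_{\mathcal B}\le r^2|a|,\qquad
\|f_a-\mathcal T_kf_a\|_{\mathcal B}\le k^{-k/4}|a|
\quad\text{for all }a\text{ and all }k\ge\sqrt m . \tag{3.15}
$$
For $k=\lfloor m\rfloor-2$, the map $a\mapsto b\mathcal T_kf_a$ has rank less than $r$. Hence $s_r\le Ck^{-k/4}\le m^{-m/5}$.

*Step 2: anticoncentration.* For $k\ge1$, put $\mathbf g_j=(\partial^\alpha g_j(0))_{|\alpha|\le k}\in\mathbb R^{D_k}$. We claim that every unit vector $q$ satisfies
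$$
\mathbb P\bigl(|q\cdot\mathbf g_j|<(c\eta)^{(d+2)k}\bigr)\le\eta,\qquad 0<\eta<1. \tag{3.16}
$$
Write $q\cdot\mathbf g_j=\sqrt2\operatorname{Re}(e^{i\beta_j}Q(\omega_j))$, where $Q(\omega)=\sum_\alpha q_\alpha(i\omega)^\alpha$. The real or imaginary part of $Q$, call it $Q_1$, has a coefficient of size at least $D_k^{-1/2}$. By (3.1), $\sup_{[-1,1]^d}|Q_1|\ge C^{-k}$.

Chebyshev's inequality provides a cube $Z\supset[-1,1]^d$ with $|Z|\le C\eta^{-d/2}$ and $\mathbb P(\omega_j\notin Z)\le\eta/3$. The Remez inequality [6] states that
$$
\sup_Z|Q_1|\le(4d|Z|/|E|)^k\sup_E|Q_1|
$$
for measurable $E\subset Z$. Thus $\{\omega\in Z:|Q_1|\le t^k\}$ has volume at most $C\eta^{-d/2}t$. Since the frequency density is bounded,
$$
\mathbb P\bigl(|Q(\omega_j)|\le(c\eta^{1+d/2})^k\bigr)\le2\eta/3 .
$$
Finally, $|\cos(\beta_j+\arg Q(\omega_j))|<\eta/3$ has conditional probability at most $\eta/3$. This proves (3.16). Letting $\eta\to0$ shows that $q\cdot\mathbf g_j\ne0$ almost surely.

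Below, $J_ka=M^{-1/2}\sum_ja_j\mathbf g_j$ is the vector of derivatives of $f_a$ at the origin up to order $k$.

*Step 3: the lower bound and property (b).* Take $k=\lceil dm\rceil$, so that $r\le D_k\le Cr$. Put $\eta=r^{-4}$ and $t=(c\eta)^{(d+2)k}\ge m^{-Cm}$. We use the column-distance argument familiar from random matrix theory [19].

Call a group of at most $D_k$ vectors $\mathbf g_j$ *good* if each is at distance at least $t$ from the span of the others. Apply (3.16) to a unit vector orthogonal to the others. This shows that a given group is good except with probability $D_k\eta$. On a good group,
$$
\Bigl|\sum a_j\mathbf g_j\Bigr|\ge t\max|a_j|\ge tD_k^{-1/2}|a| .
$$

If $M\le D_k$, use a single group. Otherwise form $\lfloor M/D_k\rfloor$ disjoint groups of size $D_k$. By Markov's inequality, at least half are good except with probability $2D_k\eta$, and then $J_kJ_k^\top\succeq t^2(2D_k)^{-2}I$. In both cases, outside an event of probability $Cr^{-3}$, there is a subspace of $\mathbb R^M$ of dimension $\min\{M,D_k\}\ge r$ on which
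$$
|J_ka|\ge\frac{t}{2D_k}|a|\ge m^{-Cm}|a| .
$$

For $l\ge k$, (3.1) gives $|J_ka|\le D_k^{1/2}k!\,C^l\|b\mathcal T_lf_a\|$. By (3.15), vectors in this subspace satisfy
$$
|a|\le m^{C_2m}C^l\bigl(\|Sa\|+l^{-l/4}|a|\bigr),
$$
with $C_2\ge d$ independent of $l$. For $l=\lceil8C_2m\rceil$ we have $l^{-l/4}\le m^{-2C_2m}$, and the last term can be absorbed. The min–max principle gives $s_r\ge m^{-C_3m}$ for some $C_3\ge1$.

Every $v\in V_r$ is therefore $Sa$ with $|a|\le m^{C_3m}\|v\|$. Applying (3.15) with degree $\lceil4C_3m\rceil$ proves Assumption 3.1(b) with $C_0=5C_3$.

*Step 4: property (a).* Take $l=\lfloor m/2\rfloor-1$, so that $D_l\le M/2$. Apply Lemma 3.2 with $\kappa=1/4$ to the forms $q\mapsto q\cdot\mathbf g_j$ on $\mathbb R^{D_l}$, using (3.16) with $\eta=8^{-4}$. Except with probability $2^{-M}$, we have $|J_l^\top q|\ge e^{-Cm}|q|$ for all $q$. Then $J_l$ has a right inverse of norm at most $e^{Cm}$.

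Let $p$ have degree at most $m/12$. By (3.1), its vector of derivatives at the origin has norm at most $e^{Cm}m^{m/12}\|p\|_\infty$. Hence there is $a$ with
$$
\mathcal T_lf_a=p,\qquad |a|\le e^{Cm}m^{m/12}\|p\|_\infty .
$$
By (3.15) and Cauchy's estimate, $\|Sa-bp\|_{H^1}\le Cm^{-m/9}|a|$.

Let $a''$ be the component of $a$ in the discarded mass directions. Then $S(a-a'')\in V_r$ and $\|Sa''\|\le m^{-m/5}|a|$. Integration by parts and (3.15) give
$$
\|\nabla Sa''\|^2\le\|Sa''\|\,\|\Delta Sa''\|\le Cr^2m^{-m/5}|a|^2 .
$$
For large $r$ we conclude that
$$
\operatorname{dist}_{H^1}(bp,V_r)\le m^{-m/11}|a|\le e^{Cm}m^{-m/132}\|p\|_\infty\le e^{-m}\|p\|_\infty .
$$
The total failure probability is at most $Cr^{-3}+2^{-r}\le r^{-2}$. ∎

**Remark 3.10 (All cutoffs at once).** For $r_1\ge r_0$, a union bound gives the certificate for all $r_1\le r\le M$ with probability at least $1-2/r_1$. The mass cutoff may therefore be chosen after the features are drawn, and it may be zero. Theorems 3.5 and 3.6 and Corollary 3.7 apply whenever the retained rank is large.

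**Remark 3.11 (A random Turán–Nazarov inequality).** Take $r=M$ large and combine (3.2) with (3.7). With probability at least $1-M^{-2}$, every $f\in\operatorname{span}\{g_j\}$ and every $E\subset\Omega$ with $|E|\ge\theta$ satisfy
$$
\|f\|_\infty\le\exp(C_\theta M^{1/d})\,\|f\|_{L^2(E)} .
$$
For arbitrary real frequencies the known exponent is $CM$ [5, 15]. When $d\ge2$, that exponent would leave a gap between the two ranges in the proof of Theorem 3.5.

## 4. Discussion

The random Fourier Galerkin model keeps the quantitative unique continuation of the heat equation at every discrete frequency. This includes the high modes that approximate no mode of the PDE. For random sensors in a small region, the price of a prior-independent posterior is one observation per retained coefficient, up to a factor $1+\epsilon$, and a time step $\Delta t\lesssim r^{-1/d}\log r$. At a fixed time step, raising the rank eventually makes $K\mathcal R/\sigma^2$ exponentially large in $r^{1/d}$, however densely the region is sampled.

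**Scope.** The model has no process noise, whereas the bound in [11] allows it. The frequency law is fixed, and the sensors in Theorem 3.6(a) are redrawn at each step. The constants and the rank threshold are not explicit, so the theorems make no numerical claim at the ranks near 60 used in [11]. We do not determine the behavior for $K=r+o(r)$, or treat nonanalytic domains other than the cube.

**Other feature families.** Theorem 3.5 does not extend to untruncated ELU features. If $d+2$ linearly independent ELU features are all in their affine regime on $E$, a nonzero combination vanishes on $E$. The same is true after multiplication by $b$.

## Appendix A. Auxiliary Proofs

**Proof of (3.1).** Each point of $\overline\Omega$ is the vertex of a convex cone of fixed shape and size whose interior lies in $\Omega$. Markov's inequality for convex bodies [20] bounds $|\nabla p|$ on this cone by $Ck^2$ times the supremum of $|p|$ there. This is the first bound.

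Use the cone at a point where $|p|$ is largest. It contains a ball of radius $ck^{-2}$, at distance at least $ck^{-2}$ from $\partial\Omega$, on which $|p|\ge\|p\|_\infty/2$. Since $b\ge c\operatorname{dist}(\cdot,\partial\Omega)^d$, the second bound follows. The third is Bernstein's one-variable growth inequality, applied in each coordinate from a fixed real cube. The fourth is Cauchy's estimate. ∎

**Proof of Lemma 3.3.** We take for $U$ the complex $\delta_0$-neighborhood of $\overline\Omega$, with $\delta_0$ small.

(i) On the cube, expand $u$ in products of sines. The function $\sin(\pi kz)/(z(1-z))$ is entire and bounded by $e^{Ck}$ on $|z|\le2$. There are at most $C\Lambda^{d/2}$ terms, which gives the first bound.

On an analytic domain we use the usual harmonic lift, as in [1]. The function $\widetilde u(\cdot,t)=\cosh(t\sqrt A)u$ is harmonic in $\Omega\times(-1,1)$ and vanishes on the lateral boundary. Analytic regularity up to the boundary [14] gives
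$$
\|\partial^\alpha u\|_\infty\le C^{1+|\alpha|}\alpha!\,\|\widetilde u\|_{L^2(\Omega\times(-1,1))}\le C^{1+|\alpha|}\alpha!\,e^{\sqrt\Lambda}\|u\| .
$$
So $u$ extends to a fixed complex neighborhood, where it is bounded by $Ce^{\sqrt\Lambda}\|u\|$. Near a boundary point, use $b$ as one of a system of real-analytic coordinates. The extension vanishes on the real part of $\{b=0\}$, and hence on its local complexification. Thus $u/b$ is holomorphic there, and Cauchy's estimate bounds it on a smaller neighborhood. A finite covering proves the first bound.

The second bound follows from $\|e^{-tA}\|_{L^2\to L^\infty}\le Ct^{-d/4}$ with $t=1/\Lambda$.

(ii) We use the uniform Bernstein–Walsh–Siciak theorem [17]. If a polynomially convex compact set lies in an open set $U$, every bounded holomorphic $f$ on $U$ is within $Ce^{-ck}\|f\|_U$ of a polynomial $p_k$ of degree at most $k$ on that compact set. The constants do not depend on $f$ or $k$. Compact subsets of $\mathbb R^d$ are polynomially convex, and we may take real parts. Applying the first bound of (3.1) to $\sum_{j\ge k}(p_{j+1}-p_j)$ gives the gradient estimate.

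(iii) We use Vessella's propagation of smallness, in the form of [2, Theorem 4]. Suppose that $|\partial^\alpha f|\le H|\alpha|!\,(\varrho s)^{-|\alpha|}$ on a real ball $B_{2s}$, and let $E'\subset B_s$ have positive measure. Then
$$
\|f\|_{L^\infty(B_s)}\le C\Bigl(\frac1{|E'|}\int_{E'}|f|\Bigr)^{\vartheta}H^{1-\vartheta},
$$
where $C$ and $\vartheta\in(0,1)$ depend only on $d$, $\varrho$ and $|E'|/|B_s|$.

Cover $\overline\Omega$ by finitely many balls of radius $\delta_0/4$ centered in $\overline\Omega$. Cauchy's estimates verify the hypothesis with $H=\|f\|_U$. One ball contains a subset of $E$ of measure $c\theta$. Start from that subset and pass through overlapping balls, using that $\Omega$ is connected. This gives
$$
\|f\|\le C_\theta\|f\|_{L^2(E)}^{\vartheta'}\|f\|_U^{1-\vartheta'},
$$
with $\vartheta'>0$ depending only on $\Omega$, $U$ and $\theta$. Substituting $\|f\|_U\le e^L\|f\|$ proves (iii). ∎
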